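\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,url,hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Enc}{\operatorname{Enc}}
\newcommand{\code}[1]{\langle #1\rangle}

\title{Integrating Temporal Information with Nearly One Neuron per Bit,\\ with and without Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how a network of memoryless, synchronous threshold neurons with real weights can turn a spike train of length at most $T$ into a lasting firing pattern. Lynch and Wang showed that $O(\log T)$ noiseless neurons can count either the first run of spikes (FCSC) or all spikes (TSC) in time $1$. They asked whether $O(\log T)$ noisy neurons can count.

We first solve both problems in time $1$ with $\log_2T+39$ noiseless neurons besides the input, which is optimal up to the additive constant. We then show that for every $\eta>0$ and all large $T$, $(1+\eta)\log_2T$ neurons solve both problems in time $1$ even if an adversary flips a small constant fraction of the neurons at every step, forever. Here the fraction depends on $\eta$, the input neuron is reliable, and the exact count is read from the noisy outputs as the nearest codeword. Consequently, if spikes of non-input neurons are lost independently with any fixed probability $\tau<1$, then $O(\log T)$ neurons count exactly, and keep the count for polynomial time, with high probability. This answers the question of Lynch and Wang.
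\end{abstract}

\section{Introduction}
A neuron forgets its input quickly, but an animal can respond to the duration or the total strength of a long stimulus. Some circuit must therefore convert activity spread over time into activity spread over neurons. Lynch and Wang \cite{LW19} isolated two basic forms of this conversion. \emph{First consecutive spikes counting} (FCSC) measures the first run of spikes and models temporal coding. \emph{Total spikes counting} (TSC) counts all spikes and models rate coding.

For inputs of length $T$, their networks have about $3\log T$ and $2\log T$ neurons respectively, and settle one step after the input ends. (Logarithms are to base $2$.) Hitron and Parter \cite{HP19} independently gave a counter with $O(\log T)$ neurons and logarithmic delay. To our knowledge these are still the best bounds for exact counting.

Two questions remain. The first concerns size: the answer has only $\log T$ bits, yet the known networks spend extra neurons on every bit. The second concerns noise, since a single lost spike can destroy the count. Lynch and Wang ask whether $O(\log T)$ neurons can count when every spike is lost with constant probability. The usual repair replaces each neuron by $\Theta(\log T)$ copies, which costs $\Theta(\log^2T)$ neurons.

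In this paper we address both questions while keeping time $1$. Without noise, a constant number of extra neurons serves all the bits together. With adversarial noise of small constant rate, an arbitrarily small fraction of extra neurons suffices. These are results about the power of the model, and we do not claim that the networks are biologically plausible.

Section~\ref{sec:model} describes the neurons and the noise, Section~\ref{sec:problem} recalls the problems, and Section~\ref{sec:main} states the results. Further related work is discussed in Section~\ref{sec:discussion}.

\subsection{Model}\label{sec:model}
We use the model of \cite{LW19}. A network has an input neuron $x$ and $n$ other neurons, some of which form the output vector $y$. We call $n$ the \emph{size}. Each non-input neuron $z$ is silent at time $0$ and then obeys
\[
z^{(t+1)}=\Theta\Big(\sum_u w_{uz}u^{(t)}-b_z\Big),
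\]
where the weights and thresholds are real, and $\Theta(a)$ is $1$ for $a>0$ and $0$ otherwise. The argument of $\Theta$ is the \emph{potential} of $z$.

Let $s^{(t)}\in\{0,1\}^n$ be the vector of these firing decisions. In an \emph{execution with noise $E$}, an adversary who knows everything chooses at each time a vector $e^{(t)}\in\mathbb R^n$ with $\|e^{(t)}\|_2^2\le E$. The synapses then carry $s^{(t)}+e^{(t)}$ in place of $s^{(t)}$. An observer sees only $\tilde y^{(t)}$, the output coordinates of $s^{(t)}+e^{(t)}$. In particular, the adversary may flip any $E$ neurons at every step. The input neuron is not perturbed.

In our constructions we choose the initial state freely. This costs nothing: a neuron $z$ that should start at $1$ can be replaced by $1-z$, by an affine change of weights and thresholds. The change preserves distances and can only affect a neuron whose potential is exactly zero. No proof below depends on how such ties are broken.

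\subsection{Problem Statement}\label{sec:problem}
An input is any binary sequence with $x^{(t)}=0$ for all $t\ge T$. In FCSC($T$) the \emph{counted} spikes are those in the first maximal run of consecutive spikes. In TSC($T$) all spikes are counted. Let $L_x$ be the number of counted spikes.

A network solves the problem \emph{in time $t'$} if there is an injective map $F$ from $\{0,\dots,T\}$ to output patterns such that $y^{(t)}=F(L_x)$ for every input and every $t\ge T+t'$.

\subsection{Main Theorems}\label{sec:main}
Each theorem holds for both FCSC($T$) and TSC($T$).

\begin{theorem}\label{thm:exact}
For every $T\ge1$, a noiseless network of size at most $\log T+39$ solves the problem in time $1$.
\end{theorem}

\begin{theorem}\label{thm:robust}
For every $\eta>0$ there are $\varepsilon,K>0$ such that, for all sufficiently large $T$, there are a network of size $n\le(1+\eta)\log T$ and a map $F$ with the following properties.
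\begin{enumerate}
\item For $L\ne L'$, the patterns $F(L)$ and $F(L')$ differ in more than $4K\varepsilon n$ positions.
\item For every input and every execution with noise $E\le\varepsilon n$,
\[
\|\tilde y^{(t)}-F(L_x)\|_2^2\le KE\qquad\text{for all }t\ge T+1.
\]
\end{enumerate}
\end{theorem}

Thus $F(L_x)$ is the unique value of $F$ nearest to $\tilde y^{(t)}$. For $E=0$ the network solves the original problem in time $1$.

\begin{theorem}\label{thm:random}
Fix $\tau<1$ and $c\ge2$, and let each spike of a non-input neuron be lost independently with probability $\tau$. For all sufficiently large $T$ there is a network of size $O_{\tau,c}(\log T)$ with the following property. On every input, with probability at least $1-T^{-c}$, a fixed function of the observed outputs equals $L_x$ at all times $T+1\le t\le T^c$. For any $\eta>0$, size $(1+\eta)\log T$ suffices if $\tau$ is small enough in terms of $\eta$ and $c$.
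\end{theorem}

The following simple bounds show in what sense these results are tight. The second is a version, for a single $T$, of the time lower bound in \cite{LW19}.

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item A network that solves the problem has size at least $\log(T+1)$.
\item A network that solves it in time $0$ has size at least $T$.
\item Fix $0<\varepsilon<1/2$. If $L_x$ can be recovered from $\tilde y^{(T+1)}$ in every execution with noise $\varepsilon n$, then $n\ge(1-o(1))\log T/(1-H_2(\varepsilon))$, where $H_2$ is the binary entropy.
\end{enumerate}
\end{theorem}

\section{Counting with $\log T+O(1)$ Neurons}
A binary increment sets one bit and clears the bits below it. Both actions are triggered by the same condition, that all lower bits are $1$, and a threshold neuron cannot respond to one condition in two opposite ways. We avoid this conflict by spreading an increment over several spikes. The first stage is a register with a few simple moves. The second stage is a controller that makes one move per spike.

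\subsection{First Stage: Register Network}
Let $k=\lfloor\log T\rfloor+1$ and $\nu=k+3$. The register is $z=(z_1,\dots,z_\nu)$. There are four types of move, each with a \emph{pattern} of period two and an action.
\[
\begin{array}{c|cc|l}
\text{type}&\text{pattern at odd positions}&\text{pattern at even positions}&\text{action}\\\hline
\mathsf A&1&1&\text{clear odd positions}\\
\mathsf B&0&1&\text{clear even positions}\\
\mathsf C&0&0&\text{set odd positions}\\
\mathsf D&1&0&\text{set even positions}
\end{array}
\]
Each action turns its own pattern into the next one in cyclic order. A \emph{move} consists of a type and an integer offset $\delta$. If $\mu$ is the first position where $z$ differs from the pattern ($\mu=\infty$ if there is none), the move applies the action to the positions $i\le\mu+\delta$ only. We also allow a \emph{refill}, which sets $z_1,z_2,z_3$ to $1$.

\begin{lemma}\label{lem:moves}
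There are fixed weights among $z_1,\dots,z_\nu$ such that keeping $z$ unchanged, making any given move, and refilling are each carried out in one step by a suitable choice of thresholds.
\end{lemma}
\begin{proof}
Fix $i$. Let $\pi$ be the pattern of the type that sets $z_i$, so $\pi_i=0$. The type that clears $z_i$ has the complementary pattern. Put
\[
R_i(z)=\sum_{j\ne i}2^{-j}[z_j\ne\pi_j],\qquad S_i=\sum_{j\ne i}2^{-j}.
\]
Then $R_i$ is affine in $z$, and $0\le R_i\le S_i<1$. Give $z_i$ the potential $2z_i-R_i(z)+\theta_i$. The choice $\theta_i=-1/2$ keeps $z_i$ unchanged, and $\theta_i=2$ sets it.

Consider a move with offset $\delta$ that acts on the parity class of $i$. Let $h=\min(\nu,\max(0,i-\delta-1))$ and $\lambda=2^{-h}-2^{-\nu-1}$. The condition $i\le\mu+\delta$ says that $z$ agrees with the pattern of the move at all positions $j\le h$.

\textbf{Setting:} Take $\theta_i=\lambda$. If $z_i=1$, it remains $1$. If $z_i=0$, then position $i$ agrees with $\pi$, and $z_i$ fires exactly when $R_i<\lambda$. This holds exactly when no position $j\le h$ disagrees with $\pi$.

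\textbf{Clearing:} Take $\theta_i=S_i-\lambda-2$. If $z_i=0$, it remains $0$. If $z_i=1$, it turns off exactly when $S_i-R_i<\lambda$. Since $S_i-R_i$ is the weighted disagreement with the complement of $\pi$, this is again the required condition.
\end{proof}

\begin{lemma}\label{lem:increment}
Suppose the first zero of $z$ is at position $p\ge4$. A fixed sequence of six moves if $p$ is odd, and of ten moves if $p$ is even, clears $z_1,\dots,z_{p-1}$, sets $z_p$, and leaves all later positions unchanged.
\end{lemma}
\begin{proof}
The sequences are given in the table. Each row shows $\mu$ before the move and the window $z_{p-3}z_{p-2}z_{p-1}z_p$ after it. The window starts as $1110$.
\[
\begin{array}{c|rlc|rlc}
&\multicolumn{3}{c|}{p\text{ odd}}&\multicolumn{3}{c}{p\text{ even}}\\
\text{type}&\delta&\mu&\text{window}&\delta&\mu&\text{window}\\\hline
\mathsf A&-4&p&1110&-1&p&0100\\
\mathsf B&-1&p-2&0110&-4&p&0100\\
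\mathsf C&2&p-2&0111&-1&p-2&1100\\
\mathsf D&-3&p-1&0111&2&p-2&1101\\
\mathsf A&1&p-3&0011&-3&p-1&1101\\
\mathsf B&2&p-3&0001&1&p-3&1001\\
\mathsf C&&&&0&p-3&1001\\
\mathsf D&&&&-3&p-1&1001\\
\mathsf A&&&&0&p-2&0001\\
\mathsf B&&&&0&p-2&0001
\end{array}
\]
In every row $p-4\le\mu+\delta\le p$. So positions after $p$ are never touched and, by induction, the positions before the window always carry the pattern of the next type. Hence $\mu$ is the first disagreement inside the window.

On the window, the patterns of $\mathsf A,\mathsf B,\mathsf C,\mathsf D$ read $1111,1010,0000,0101$ for odd $p$, and $1111,0101,0000,1010$ for even $p$. Each row now follows from the one above it. Both sequences end with type $\mathsf B$, which leaves zeros before the window.
\end{proof}

\subsection{Second Stage: Controller Network}
The controller is a graph with a start state and a final state. Two paths, of lengths six and ten, lead from the start to the final state and are labelled by the moves of Lemma~\ref{lem:increment}. One more edge, labelled by the refill, returns to the start. There are $16$ states and $17$ edges. The controller follows one edge per counted spike, and at the start it chooses the path according to the parity of $p$. Initially it is at the start and $z=1110\cdots0$.

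For FCSC we add two neurons with
\[
\mathit{seen}^{(t+1)}=\mathit{seen}^{(t)}\vee x^{(t)},\qquad
\mathit{stop}^{(t+1)}=\mathit{stop}^{(t)}\vee(\mathit{seen}^{(t)}\wedge\neg x^{(t)}).
\]
For TSC put $\mathit{stop}=0$. In both cases a spike is counted exactly when $\mathit{stop}$ is silent.

As in the classical simulation of automata \cite{Min67}, we use one \emph{edge neuron} per edge and one \emph{rest neuron} per state. An edge neuron fires at time $t+1$ if its edge is followed at time $t$. A rest neuron fires at time $t+1$ if the controller is in its state at time $t$ and no counted spike arrives. At time $0$ the rest neuron of the start fires.

Exactly one of these $33$ neurons fires at any time, and it determines the current state. So the indicator of a state is a sum of neurons, and all the firing conditions are threshold conditions. For the two edges leaving the start we also need the parity of $p$. The position $p$ is odd exactly when
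\begin{equation}\label{eq:parity}
\sum_{j\ge4}(-1)^{j+1}2^{-j}(1-z_j)>0,
\end{equation}
because the first nonzero term dominates. The conjunction of this test, or of its opposite, with the other conditions is obtained by giving those conditions large weights.

Finally, each edge neuron supplies to the register the values $\theta_i$ for its label, and each rest neuron supplies the values that keep $z$ unchanged.

\subsection{Wrap up}
\begin{proof}[Proof of Theorem~\ref{thm:exact}]
A spike counted at time $t$ activates an edge neuron at time $t+1$, and its effect appears in $z$ at time $t+2$. The moves are therefore applied in order. When the test \eqref{eq:parity} is used at time $t$, the only operation that can still be pending is a refill, and this does not affect the test. By Lemma~\ref{lem:increment}, every return to the start adds one to the binary number $z_\nu\cdots z_4$.

Call the pair (controller state, register) after $L$ counted spikes the $L$th configuration. It determines the next one. The configuration (start, all ones) is first reached at some $L^*\ge7(2^k-1)\ge T$. The configurations numbered $0,\dots,L^*$ are distinct, since a repetition would make the last of them occur earlier.

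Take the register and the rest neurons as outputs. The last counted spike arrives by time $T-1$. So at every time $t\ge T+1$ the outputs show configuration number $L_x$. The size is at most $(k+3)+33+2\le\log T+39$.
\end{proof}

\section{Counting under Noise}
We store the count in a constant number of long blocks, each holding a word of a high-rate error-correcting code. The main difficulty is to compute on these words. No bit may ever be entrusted to a small set of neurons, the wiring is fixed, and the input may stop at any moment.

The first stage constructs the code and some operations on it that amplify errors by only a constant factor. The second stage uses them in a slow counting program. The third stage runs that program at the pace of the input while repairing the blocks in the background.

All noise estimates come from the following observation. Matrix norms are spectral norms.

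\begin{lemma}\label{lem:lipschitz}
Suppose a set of neurons has incoming weight matrix $A$, and that on the presynaptic vector $p$ all their potentials have absolute value at least $\gamma$. If $p$ is replaced by a real vector $p'$, at most $\|A\|^2\|p-p'\|_2^2/\gamma^2$ of the neurons change their decision.
\end{lemma}
\begin{proof}
Each such neuron contributes at least $\gamma^2$ to $\|A(p-p')\|_2^2$.
\end{proof}

\subsection{First Stage: Code and Stable Circuits}
A \emph{2-lift} of a graph replaces every vertex by two copies and every edge by a perfect matching between the copies of its ends. We use the following result of Marcus, Spielman and Srivastava \cite{MSS15}. For every $d\ge3$ there are $d$-regular bipartite graphs $G_0=K_{d,d},G_1,G_2,\dots$, each a 2-lift of the one before, whose eigenvalues, apart from one copy each of $d$ and $-d$, have absolute value at most $2\sqrt{d-1}$.

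The graph $G_\ell$ has $N=d^22^\ell$ edges. Name them $(\xi,\omega_1,\dots,\omega_\ell)$, where $\xi$ is an edge of $G_0$ and the bit $\omega_i$ selects one of the two preimages in the $i$th lift. Order the edges at each vertex of $G_0$, and lift these orders to every $G_i$.

Fix $0<\rho<1/4$ and let $h=\lceil4d^{2/3}\rceil$. For large $d$, the Gilbert--Varshamov bound gives a binary linear \emph{local code} of length $d$ and distance at least $2h+1$, with at most $\lceil2h\log d\rceil$ parity checks. Let $C\subseteq\mathbb F_2^N$ be the Tanner code \cite{Tan81}, consisting of the edge labellings of $G_\ell$ that form a local codeword at every vertex. Each side of $G_\ell$ has $N/d$ vertices, so for large $d$ the dimension $k$ of $C$ satisfies
\[
k\ge N-2(N/d)\lceil2h\log d\rceil\ge(1-\rho)N.
\]
Fix such a $d$, and put $\alpha=h^2/(2d^2)$.

A \emph{decoding round} replaces the labels at each left vertex by a nearest local codeword, and then does the same at each right vertex. The next lemma is the standard analysis of expander codes \cite{SS96,Zem01}.

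\begin{lemma}\label{lem:decode}
If a word is at distance $X\le\alpha N$ from a codeword, then after one round it is at distance at most $X/2$ from that codeword. In particular, $C$ has minimum distance greater than $\alpha N$.
\end{lemma}
\begin{proof}
Let $U$ be the set of left vertices that see more than $h$ errors. Then $|U|\le X/h$. After the left pass, every error is on an edge meeting $U$. Let $V$ be the set of right vertices that now see more than $h$ errors. The expander mixing lemma gives
\[
h|V|\le e(U,V)\le\frac{d^2|U||V|}{N}+2\sqrt{d|U||V|}\le\frac h2|V|+2\sqrt{d|U||V|}.
\]
Hence $|V|\le16d|U|/h^2$. After the right pass there are at most $d|V|\le16d^2X/h^3\le X/2$ errors. A round fixes every codeword, which gives the distance bound.
\end{proof}

Writing the local decoders in disjunctive normal form, we implement a round by four layers of $O_d(N)$ neurons with fan-in and fan-out $O_d(1)$.

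Let $C_i$ be the set of words in $C$ that do not depend on $\omega_{i+1},\dots,\omega_\ell$. These are the pullbacks of the Tanner codewords on $G_i$. Let $\sigma_i$ be the permutation of coordinates that flips $\omega_i$. On $G_i$ it is the automorphism that exchanges the two copies of every vertex and edge of $G_{i-1}$, and it preserves the edge orders. Therefore
\begin{equation}\label{eq:fold}
u\in C_i\quad\Longrightarrow\quad\sigma_iu\in C_i\quad\text{and}\quad u+\sigma_iu\in C_{i-1}.
\end{equation}

Call a partial map on bit strings \emph{stable} if it is computed by $O_d(1)$ layers of $O_d(N)$ neurons such that each layer reads only the preceding one, each weight matrix has norm $O_d(1)$, and on inputs in the domain every potential has absolute value at least $1/2$. Bitwise Boolean operations are stable. So are compositions and tuples of a bounded number of stable maps.

Suppose such a circuit, of depth $\Delta$, is part of a network with noise $E$. Applying Lemma~\ref{lem:lipschitz} layer by layer gives a constant $K_0\ge1$, depending only on $d$, with the following property.
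\begin{equation}\label{eq:stable}
\parbox{0.86\textwidth}{If the input neurons of the circuit differ at time $t$ from a point of the domain in $X$ positions, then at time $t+\Delta$ its output neurons differ from the value at that point in at most $K_0(X+E)$ positions.}
\end{equation}

\begin{lemma}\label{lem:stable}
Let $Q$ be a set of size $O_d(N)$. There are $\kappa=O_d(1)$ and an injection $q\mapsto\code q$ from $Q$ to $C^\kappa$ such that the following maps are stable.
\begin{enumerate}
\item The map from $u\in C$ to $N$ copies of the bit $[u\ne0]$.
\item The map $\code q\mapsto G(q)$, for any table $G:Q\to\{0,1\}^N$.
\item The map $(\code q,u)\mapsto\sigma_{i(q)}u$ on pairs with $u\in C_{i(q)}$, for any function $i:Q\to\{1,\dots,\ell\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
\textbf{Case (1):} Give each of $N$ neurons the potential $|u|/(\alpha N)-1/2$, where $|u|$ is the Hamming weight. The weight matrix has norm $1/\alpha$, and Lemma~\ref{lem:decode} gives the margin.

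In the other two cases we identify a bit $a$ with the sign $(-1)^a$. This is an affine change of variables, and it changes norms by a constant factor.

\textbf{Case (2):} Let $H$ be the least power of two with $H\ge\max(|Q|,N)$, and put $\kappa=\lceil H/k\rceil$. The linear code $C^\kappa$ has $H$ coordinates on which its words take all possible values. Assign to the elements $q\in Q$ distinct rows $a_q$ of a Hadamard matrix of order $H$. Let $\code q$ be a codeword equal to $a_q$ on those coordinates.

Suppose the matrix with columns $v_q\in\{\pm1\}^N$ has norm $O_d(\sqrt N)$. Then the outer-product matrix $H^{-1}\sum_qv_qa_q^{\mathsf T}$ (compare \cite{Ama72}) has norm $O_d(1)$ and sends $a_q$ to $v_q$. So $\code q\mapsto v_q$ is stable.

For an arbitrary table $G$, choose a uniformly random table $R$. Each of $R$ and $R+G$ is uniformly distributed. A random $a\times b$ sign matrix has norm $O(\sqrt a+\sqrt b)$ with probability at least $2/3$ \cite[Theorem 4.4.5]{Ver18}. Hence for some $R$ both tables are stable, and so is their bitwise sum $G$.

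\textbf{Case (3):} Duplicate each coordinate, and index the two copies by a new bit $\omega_{\ell+1}$. For $1\le i\le\ell$ let $\pi_i=(-1)^{\omega_{i+1}}$, and let
\[
V_i=\{\pi_i\varphi:\ \varphi\text{ is a real function of }(\xi,\omega_1,\dots,\omega_i)\}\subseteq\mathbb R^{2N}.
\]
These are the levels of the Haar basis. For $i<j$ the spaces $V_i$ and $V_j$ are orthogonal, as one sees by summing over $\omega_{j+1}$. Also $\sigma_i$ maps $V_i$ isometrically to itself. So there is a single matrix $W$ of norm $1$ that acts as $\sigma_i$ on $V_i$ for every $i$.

The circuit looks up $\pi_{i(q)}$ using Case (2), and multiplies it coordinatewise by the sign vector of $u$. The product lies in $V_{i(q)}$. A layer with weights $W$ therefore has as its potentials exactly the signs $\pi_{i(q)}\cdot\sigma_{i(q)}u$. A second multiplication by $\pi_{i(q)}$ gives $\sigma_{i(q)}u$.
\end{proof}

\subsection{Second Stage: Counting Program}
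We now describe a noiseless machine. Its state consists of a control state $q\in Q$ and codewords $u,v,w_1,\dots,w_D$.

In one step the machine tests whether $v=0$, whether $u=G(q)$, and whether $\sigma_{i(q)}u=u$. Here $G$ is a table of codewords, and we will always have $u\in C_{i(q)}$. Depending on $q$ and the three answers, the machine does the following:
\begin{itemize}
\item it keeps $u$, or replaces it by $v$ or by $u+\sigma_{i(q)}u$;
\item it adds a prescribed codeword, possibly zero, to $v$;
\item it enters a new control state.
\end{itemize}
Some control states are \emph{marked}. On entering one, the machine also rotates the list $(v,w_1,\dots,w_D)$ one place to the left.

\begin{lemma}\label{lem:machine}
There is such a machine, with $|Q|=O_d(N)$ and with control independent of $D$, whose first $(2^k-1)^D$ states are distinct.
\end{lemma}
\begin{proof}
We first choose an encoding of the integers that the machine can decrement. Write a word as a multilinear polynomial
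\[
u=\sum_{a\in\{0,1\}^\ell}\omega_1^{a_1}\cdots\omega_\ell^{a_\ell}\,u_a(\xi).
\]
Order the pairs $(a,\xi)$ lexicographically by $a_\ell,\dots,a_1,\xi$. The \emph{leading term} of $u\ne0$ is the largest pair with $u_a(\xi)=1$. Gaussian elimination gives a basis $g_0,\dots,g_{k-1}$ of $C$ with strictly decreasing leading terms. Define $\Enc(\sum_jn_j2^j)=\sum_jn_jg_j$ for bits $n_j$.

Suppose the lowest nonzero bit of $m$ is bit $j$. Then $\Enc(m)$ has the same leading term as $g_j$, and
\[
\Enc(m-1)=\Enc(m)+g_0+\dots+g_j.
\]
So to decrement $v\ne0$ it suffices to learn its leading term.

To do so, copy $v$ into $u$, and for $i=\ell,\dots,1$ proceed as follows. If $\sigma_iu=u$, record $a_i=0$. Otherwise record $a_i=1$ and replace $u$ by $u+\sigma_iu$, which is the coefficient of $\omega_i$ in $u$. By \eqref{eq:fold}, after stage $i$ the word $u$ is a nonzero element of $C_{i-1}$. At the end, $a$ is the largest index with $v_a\ne0$, and $u=v_a\in C_0$. Compare $u$ in turn with the at most $2^{d^2}$ words of $C_0$. This identifies the leading term of $v$, and the machine adds the corresponding codeword $g_0+\dots+g_j$. The procedure needs $O_d(2^\ell)$ control states. Outside the loop over $i$ we put $i(q)=\ell$.

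Now regard $1,\dots,2^k-1$ as the digits of base $2^k-1$, and use $0$ as an end marker. At the beginning of a \emph{pass}, the list $(v,w_1,\dots,w_D)$ holds $D$ encoded digits, least significant first, followed by the marker. The pass decrements $v$. If the result is zero, it adds $\Enc(2^k-1)$, rotates, and repeats with the new $v$. Otherwise it rotates until $v=0$, and then rotates once more. One control state is reserved for the beginning of a pass.

Start with all digits equal to $2^k-1$. Each pass lowers the represented number by one. So a state that begins a pass with all digits equal to $1$ is first reached after $(2^k-1)^D-1$ passes. The machine is deterministic, so no state repeats up to that point.
\end{proof}

By Lemma~\ref{lem:stable}, the update of $(\code q,u,v)$ before the rotation is a stable map $\Phi$. Indeed, we compute the three tests and the results for all eight possible answers, and select among them bitwise. Similarly, there is a stable map $\Psi$ that takes $(\code q,v,w)$ to $(w,v)$ if $q$ is marked, and to $(v,w)$ otherwise.

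We store the machine in blocks $m_1,\dots,m_B$ of $N$ bits each, where $B=D+2\kappa+5$. There are $\kappa+2$ blocks for $(\code q,u,v)$, another $\kappa+2$ temporary blocks, one block $w$, and $D$ blocks for $w_1,\dots,w_D$. A step of the machine is the following fixed list of assignments to single blocks.
\begin{enumerate}
\item Assign the blocks of $\Phi(\code q,u,v)$ to the temporary blocks. Then copy these to $(\code q,u,v)$.
\item For $j=D,\dots,1$: copy $w_j$ to $w$, assign the blocks of $\Psi(\code q,v,w)$ to two temporary blocks, and copy these to $v$ and $w_j$.
\end{enumerate}
If $q$ is marked, the exchanges in the second item perform the rotation. Split each assignment into two bitwise \emph{instructions},
\[
m_b\leftarrow m_b\wedge0,\qquad m_b\leftarrow m_b\vee(\text{value assigned}).
\]
We obtain a cyclic program of some length $\Lambda=\Lambda(d,D)$. The \emph{source} of an instruction is its second operand. It is zero, another block, or an output block of $\Phi$ or $\Psi$. Start the temporary blocks and $w$ at zero. Then every block always holds a codeword, and whenever $\Phi$ or $\Psi$ is a source, its arguments are in its domain.

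Assume from now on that $(2^k-1)^D\ge T+1$. Then
\begin{equation}\label{eq:distinct}
\parbox{0.86\textwidth}{for distinct $a,a'\le T$ with $a\equiv a'\pmod\Lambda$, the contents of the blocks after $a$ instructions and after $a'$ instructions are different.}
\end{equation}
Otherwise, continuing both runs to the end of the program would contradict Lemma~\ref{lem:machine}.

\subsection{Third Stage: Real-Time Network}
The network executes one instruction for every $M$ counted spikes. Between instructions it repeats a \emph{background cycle} of length $P$. We take $M=2P$, with $P$ fixed below. In this subsection, constants may depend on $d$ and $D$ unless stated otherwise.

The network contains the blocks $m_1,\dots,m_B$, a buffer block $m_0$, the circuits for $\Phi$ and $\Psi$ wired permanently to their argument blocks, and the four parts described next.

\paragraph{Controller.}
A \emph{tick} is a time at which a counted spike brings the count to a multiple of $M$. The controller is a finite automaton reading $x$. Its state at time $t$ records the number of counted spikes before $t$ modulo $M\Lambda$, and a phase in $\{0,\dots,P-1\}$. For FCSC it also records whether the first run has not begun, is in progress, or is over. The phase advances cyclically, except that it is $0$ at time $0$ and immediately after each tick.

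For each pair (state, input bit) there is a \emph{bundle} of $\Gamma$ identical neurons \cite{vN56}, which fires at time $t+1$ if that pair occurs at time $t$. At time $0$ we use the bundle of the initial state with its phase changed to $P-1$, paired with input $0$. For each residue modulo $M\Lambda$ there is also a \emph{display} bundle, which fires at time $t+1$ if the state at time $t$ has that residue.

A synapse of weight $w$ from a bundle means $\Gamma$ synapses of weight $w/\Gamma$. Choose $\Gamma=\Omega(N)$ so that all bundles together have at most $N$ neurons. Exactly one non-display bundle fires at each time. The controller can thus shift the threshold of any neuron by any function of that bundle.

\paragraph{Read port.}
The port copies a chosen source into a row of $N$ latches. A latch is a neuron with a strong self-loop. By shifting its threshold, the controller makes it clear itself, hold its value, or turn on if one of its inputs fires. The port acts separately on each of the $N$ positions, and we describe one position.

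Let $S=\lceil\sqrt B\rceil$, and divide the blocks into at most $S$ groups of at most $S$ blocks. There is one comparator neuron per group, and there are $S$ shared latches $\lambda_0,\dots,\lambda_{S-1}$. To read a group whose bits are $\mu_0,\dots,\mu_{S-1}$ (padded with zeros), the controller clears the latches and inhibits the other comparators. Then, for $j=S-1,\dots,0$, it lets the comparator test
\[
\sum_l2^l\mu_l-\sum_l2^l\lambda_l\ge2^j,
\]
and in the next step lets $\lambda_j$ turn on if the comparator fired. This ends with $\lambda_l=\mu_l$ for all $l$.

Finally, there is one AND neuron for each $\lambda_l$ and for each output block of $\Phi$ and $\Psi$. The controller enables one of them, or none if the source is zero. The result is stored in a final latch, cleared beforehand. The port has $O_d(\sqrt B)N$ neurons in all.

\paragraph{Decoder.}
The final latches feed a pipeline of $r=\lceil\log(14K_0B)\rceil$ decoding rounds, where $K_0$ is valid in \eqref{eq:stable} for both $\Phi$ and $\Psi$. Call its output $o$. The decoder has $O_d(\log B)N$ neurons.

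\paragraph{Write port.}
Two rows of $N$ neurons obey
\[
\beta_i^{(t+1)}=m_{0,i}^{(t)}\wedge[t\text{ is a tick}],\qquad
\beta_i'^{(t+1)}=o_i^{(t)}\wedge[t\text{ is not a tick}].
\]
These are threshold conditions, because being a tick is the conjunction of $x^{(t)}$ with a property of the controller's state. The neurons of the blocks obey
\[
m_{b,i}^{(t+2)}=\Theta\big(2m_{b,i}^{(t+1)}+\beta_i^{(t+1)}+\beta_i'^{(t+1)}+\chi_b-\tfrac32\big).
\]
Here $\chi_b\in\{-1,0,1\}$ is supplied by the bundle firing at time $t+1$, which knows the state and the input at time $t$. The values $\chi_b=0,1,-1$ respectively keep the block, OR it with the word $\beta+\beta'$, and AND it with that word.

At the $a$th tick the controller performs instruction $a$ of the cyclic program, using $m_0$ as the source. At other times it follows the background cycle. A write issued at time $t$ takes effect at time $t+2$.

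\paragraph{Background cycle.}
The cycle begins with $\Delta+2$ idle steps, where $\Delta$ bounds the depths of $\Phi$ and $\Psi$. It then performs $B+1$ \emph{jobs}. For $1\le b\le B$, job $b$ has source $m_b$ and target $m_b$. Job $0$ has the source of the next instruction, and target $m_0$.

A job reads its source into the final latches and holds it there until it has passed through the decoder. It then ORs $o$ into the target, ANDs $o$ into the target in the following step, and idles for two steps. We call the two words written its \emph{deliveries}, and we call the job \emph{completed} when the AND takes effect. This defines $P$. A tick abandons the current job and restarts the cycle. Since $M=2P$, a whole cycle is completed before the first tick and between any two ticks.

\medskip
We call the neurons outside the circuits $\Phi,\Psi$ \emph{gates}. Counting a bundle as one input, all gates can be given integer weights and half-integer thresholds. A gate \emph{misfires} at time $t+1$ if its decision differs from the one it would make from $s^{(t)}$ and $x^{(t)}$ without the perturbation $e^{(t)}$.

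\begin{lemma}\label{lem:misfire}
If $\varepsilon$ is a small enough constant and $E\le\varepsilon n$, then no bundle neuron ever misfires, and $O(E)$ gates misfire at each step.
\end{lemma}
\begin{proof}
The perturbation changes the average of a bundle by at most $\sqrt{E/\Gamma}=O(\sqrt\varepsilon)$. So for small $\varepsilon$, the synapses from bundles change any potential by at most $1/4$. Bundle neurons read only bundles and $x$, and their unperturbed potentials are half-integers. By induction on time, they are always correct.

The unperturbed potentials of the other gates are then half-integers too. Leaving aside $x$ and the bundles, the synapses into gates have bounded weight, fan-in and fan-out. Their matrix therefore has bounded norm, and Lemma~\ref{lem:lipschitz} applies with $\gamma=1/4$.
\end{proof}

Let $J$ be a constant multiple of $E$, with $J\ge E$, that bounds the number of misfires in any $3P$ consecutive steps. Let $K_1=O_d(1)$ bound the number of outputs of a decoding round that one misfire within it can change. Put $Z=(2+4K_1)J$.

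The \emph{correct content} of $m_b$ at time $t$, for $b\ge1$, is its content in the noiseless program after the instructions whose ticks occurred by time $t-2$. We start the blocks with their correct contents. The correct word for a job is the value of its source on the correct contents. Errors are counted in the decisions $s^{(t)}$.

\begin{lemma}\label{lem:invariant}
If $\varepsilon$ is a small enough constant and $E\le\varepsilon n$, then:
\begin{enumerate}
\item at all times, each of $m_1,\dots,m_B$ has at most $7Z+2J$ errors;
\item each delivery has at most $Z$ errors.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on time. Each claim will be derived from the other claim at earlier times.

\textbf{Case (1):} If a job delivers $o$ and then $o'$, its target $m$ becomes $(m\vee o)\wedge o'$, apart from misfires. This is correct wherever both $o$ and $o'$ are correct, whatever $m$ was. So a completed job erases all earlier errors, and leaves at most $2Z$ errors apart from misfires.

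At a tick, job $0$ has been completed for the current instruction, and its last completion lies within the preceding $P$ steps. Since then, at most one further OR has taken effect on $m_0$, with the same correct word. So $m_0$ differs from the source of the instruction in at most $3Z+J$ positions.

Now consider the interval from one completion of job $b\ge1$, or from time $0$, to the next completion. It contains at most one tick. Together with the writes of the earlier job, it lasts at most $3P$ steps. Before the final AND, the block is written at most three times: by the OR of an abandoned job, by one instruction, and by the OR of the next job. Each write acts position by position, and gives the correct content where both operands are correct. The number of errors is therefore at most
\[
2Z+Z+(3Z+J)+Z+J=7Z+2J,
\]
where the last term accounts for misfires.

\textbf{Case (2):} No write takes effect while a job is reading. Suppose its source is a block. The final latch at a position is correct if all blocks are correct there when the reading begins, and no gate of the blocks or of the read port misfires there during the job. This excludes at most $B(7Z+2J)+J$ positions.

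Suppose instead that the source is an output of $\Phi$ or $\Psi$. The idle steps at the start of the cycle ensure that the circuit has seen the arguments left by the last instruction. By \eqref{eq:stable}, the final latches have at most $K_0(B(7Z+2J)+E)+J$ errors. If the source is zero, they have at most $J$ errors. In all cases the decoder receives a word within distance
\[
X=7K_0BZ+4K_0BJ
\]
of the correct word, which is a codeword.

Both $X$ and $J$ are $O(\varepsilon N)$, so we may assume $X+2K_1J\le\alpha N$. By Lemma~\ref{lem:decode}, a round takes a word with $Y\le\alpha N$ errors to one with at most $Y/2+K_1J$ errors. The number of errors thus stays at most $\alpha N$ throughout the pipeline. After $r$ rounds it is at most
\[
2^{-r}X+2K_1J\le Z/2+J+2K_1J=Z.\qedhere
\]
\end{proof}

\subsection{Wrap up}
\begin{proof}[Proof of Theorem~\ref{thm:robust}]
Choose $\rho<1/4$ with $(1+\rho)/(1-2\rho)<1+\eta$, and fix $d$ as in the first stage. Adding up the parts, the network has size
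\[
n\le\big(D+O_d(\sqrt D)\big)N.
\]
Choose $D_0$ so that this is at most $(1+\rho)(D-1)N$ for all $D\ge D_0$.

For large $T$, take the largest $\ell$ with $N=d^22^\ell\le\log(T+1)/D_0$, and put
\[
D=\left\lceil\frac{\log(T+1)}{(1-2\rho)N}\right\rceil.
\]
Then $D_0\le D\le4D_0$, so all constants of the third stage can be chosen in terms of $\eta$ alone. For large $T$ we have $2^k-1\ge2^{(1-2\rho)N}$. Hence $(2^k-1)^D\ge T+1$, as was assumed, and
\[
n\le\frac{1+\rho}{1-2\rho}\log(T+1)\le(1+\eta)\log T.
\]

The outputs are $m_1,\dots,m_B$ and the display bundles. Let $F(L)$ consist of the contents of the blocks after $\lfloor L/M\rfloor$ instructions, together with the display of $L\bmod M\Lambda$.

Every tick occurs by time $T-1$. So for $t\ge T+1$ the correct contents are those in $F(L_x)$. By Lemma~\ref{lem:misfire}, the display is also that of $F(L_x)$. Lemma~\ref{lem:invariant} now gives
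\[
\|\tilde y^{(t)}-F(L_x)\|_2^2\le2B(7Z+2J)+2E\le KE,
\]
with $K$ independent of $\varepsilon$.

Let $L\ne L'$. If they are incongruent modulo $M\Lambda$, their displays differ in $2\Gamma$ positions. Otherwise, by \eqref{eq:distinct}, some block holds different codewords in $F(L)$ and $F(L')$. These differ in more than $\alpha N$ positions. In both cases the distance is $\Omega(n)$, and it exceeds $4K\varepsilon n$ once $\varepsilon$ is small enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Take the network of Theorem~\ref{thm:robust} with $\eta=1$. Replace each non-input neuron by $R$ copies with the same threshold and the same weight from $x$. Each copy of $u$ sends the weight $w_{uz}/(R(1-\tau))$ to each copy of $z$.

All copies of $z$ make the same decision $s_z$. Write their number of surviving spikes, divided by $R(1-\tau)$, as $s_z+e_z$. We obtain an execution of the original network with perturbation $e$, and the observer can compute $\tilde y$ from the surviving output spikes.

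Given the past, the $e_z$ are independent, with mean zero, variance at most $1/(R(1-\tau))$, and $|e_z|\le1/(1-\tau)$. By Chebyshev's inequality, $e_z^2>\varepsilon/2$ has probability at most $p=2/(\varepsilon R(1-\tau))$. If $\|e\|_2^2>\varepsilon n$, this event occurs for more than $\varepsilon(1-\tau)^2n/2$ neurons. For a large enough constant $R$, the probability of that is at most
\[
2^np^{\varepsilon(1-\tau)^2n/2}\le2^{-(2c+1)n}\le T^{-2c-1},
\]
where we used $n\ge\log T$. By a union bound, with probability at least $1-T^{-c}$ the noise is at most $\varepsilon n$ at all times up to $T^c$. The nearest value of $F$ then gives $L_x$.

For the last assertion, use the network for the given $\eta$ without making copies. More than $\varepsilon n$ spikes are lost in a step with probability at most $2^n\tau^{\varepsilon n}$. This is at most $2^{-(2c+1)n}$ when $\tau$ is small enough.
\end{proof}

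\section{Lower Bounds for FCSC and TSC}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textbf{Case (1):} There must be $T+1$ distinct output patterns.

\textbf{Case (2):} We use the monotonicity idea of \cite{LW19}. For $0\le j<T$, consider the two inputs consisting of $T-1-j$ zeros, then $j$ ones, and then one last bit. In both problems their counts are $j$ and $j+1$. At time $T-1$ the two executions differ only at $x$, and at time $T$ they output $F(j)$ and $F(j+1)$.

So coordinate $i$ of $F(j)$ is nondecreasing in $j$ if $w_{xy_i}\ge0$, and nonincreasing otherwise. Each coordinate changes at most once along $F(0),\dots,F(T)$, and at least $T$ changes are needed.

\textbf{Case (3):} Choose one input for each count, and consider the noiseless vectors $s^{(T+1)}$. The Hamming balls of radius $\lfloor\varepsilon n\rfloor$ around them are disjoint, since otherwise the adversary could make two counts look alike. Hence $(T+1)\binom{n}{\lfloor\varepsilon n\rfloor}\le2^n$, which gives the bound.
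\end{proof}

\section{Discussion and Future Directions}\label{sec:discussion}
In this work we determined the size needed for FCSC and TSC in time $1$ up to an additive constant. We also showed that a small constant rate of adversarial noise costs only a factor $1+\eta$. Neither construction uses the moment at which the input ends. Each therefore solves its problem in time $1$ for all lengths $T'\le T$ at once.

The closest results are the counters of \cite{LW19,HP19}, which serve as building blocks in \cite{HMP20}. Hitron and Parter also give much smaller randomized networks for approximate counting. There randomness is a resource, and the other neurons are reliable threshold gates. Networks of $n$ threshold neurons without input can have orbits of length $2^n$ \cite{Ari63,CG12,MGB17}. Theorem~\ref{thm:exact} comes within a constant factor of this length for a network that must also halt and resume as the input dictates. Kumar et al.\ \cite{KKMN26} construct cycles of length $\exp(\Omega(\sqrt n/\log n))$ that recover from a single random corruption.

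Keeping data in a low-density code and repairing it with noisy gates goes back to Taylor \cite{Tay68}. Hadjicostis and Verghese \cite{HV05} use this idea to protect many identical linear machines running in parallel. For general circuits, Anshu et al.\ \cite{ABG26} tolerate an almost linear number of adversarial faults per step, with subpolynomial overhead in space and time. Gay and Granha Jeronimo \cite{GJ26} tolerate a constant fraction of faults in quantum circuits with space overhead $1+\eta$, using a sequential simulation and noiseless classical computation. Our division into high-rate memory blocks and a small shared processor is the same as theirs, which they trace to Gottesman. Those simulations slow the computation down and change the gates from step to step. A spike counter has to use one fixed network, protect its own control, accept a spike at every step, and settle in time $1$.

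Several questions remain. We do not know the best additive constant in Theorem~\ref{thm:exact}. That network uses weights with $O(\log T)$ bits, whereas the weights in \cite{LW19} have magnitude $O(\log T)$. Is $\log T+O(1)$ possible with small weights? The network of Theorem~\ref{thm:robust} has dense layers, some chosen by the probabilistic method, and its $\varepsilon$ is far smaller than Theorem~\ref{thm:lower} would allow. It would be interesting to find the true trade-off between $\eta$ and $\varepsilon$, and to decide whether a sparse network can achieve it.

\end{document}
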